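\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title[Maximal tail of sums of i.i.d. random matrices]{On the maximal tail probability of sums of positive semidefinite i.i.d. random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest possible probability that a sum of $k\ge2$ i.i.d.\ positive semidefinite Hermitian $d\times d$ matrices with mean at most $xI$ has norm at least $1$. The case $d=1$ was the subject of a recently proved conjecture of \L uczak, Mieczkowska and \v Sileikis. We show that the answer is $1-(1-dx)^k$ once $1/x-d$ exceeds a large constant times $\sqrt{kd}+k\sqrt d/\log(2d)$, and that this range is best possible up to the constant. For $k=2$ and sufficiently large $d$ we prove a matrix version of the bound of Hoeffding and Shrikhande. It is sharp throughout its range if and only if $\bC^d$ contains $d^2$ equiangular lines.
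\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_k$ be independent and identically distributed (i.i.d.) positive semidefinite Hermitian $d\times d$ matrices with $\bE X_i\preceq xI$, where $\preceq$ is the semidefinite order. We ask how likely it can be that their sum has an eigenvalue at least $t$. Only the ratio $x/t$ matters, so we take $t=1$ and study
\[
 m_{k,d}(x)=\sup\bP\big(\|X_1+\dots+X_k\|\ge1\big),
\]
where $\|\cdot\|$ is the operator norm and the supremum runs over all such distributions.

For $d=1$ the answer is
\begin{equation}\label{eq:scalar}
 m_{k,1}(x)=\max\{1-(1-x)^k,\,(kx)^k\},\qquad 0\le x\le 1/k.
\end{equation}
The case $k=2$ is due to Hoeffding and Shrikhande~\cite{HS}. \L uczak, Mieczkowska and \v Sileikis~\cite{LMS} conjectured the general formula, and derived it for $k=3$ and for $x<1/(2k-1)$ from results on hypergraph matchings. The proof of Feige's conjecture~\cite{FHW,NW} covers $x\le1/(k+1)$, and Chi, Sun and Wang~\cite{CSW} proved \eqref{eq:scalar} in full. Samuels' conjecture, its counterpart for summands with different distributions, was settled by Ling~\cite{Ling}.

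The two terms in \eqref{eq:scalar} come from distributions on $\{0,1\}$ and on $\{0,1/k\}$. The first has an obvious matrix analogue: let $X_i$ equal each of the $d$ coordinate projections with probability $x$, and $0$ otherwise. Thus $m_{k,d}(x)=1$ for $x\ge1/d$, while
\begin{equation}\label{eq:proj}
 m_{k,d}(x)\ge1-(1-dx)^k,\qquad 0<x<1/d.
\end{equation}
When does equality hold in \eqref{eq:proj}, and what takes the place of the second distribution? We are not aware of earlier work on these questions. To discuss them, we write throughout
\[
 z=1/x-d,\qquad \lambda=k/z .
\]

For $k=1$ equality in \eqref{eq:proj} is the matrix Markov inequality of Ahlswede and Winter~\cite{AW}. For $k\ge2$ one can apply \eqref{eq:scalar} to the traces of the summands. This gives equality for $z\ge(k-\frac12)d$, and no information for $z\le(k-1)d$. Matrix Chernoff bounds~\cite{AW,Tropp} do not help here, as a single summand may reach the threshold. At the other end, the theorem of Marcus, Spielman and Srivastava~\cite{MSS}, extended to higher rank by Cohen and by Br\"and\'en (see~\cite{Br}), shows that for $z>k+2\sqrt{kd}$ the sum has norm below $1$ with positive probability. It does not estimate this probability.

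Our first result locates the transition up to a constant factor. It also gives the order of the correction below the transition.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $k\ge2$, $d\ge1$ and $0<x<1/d$. Let
\[
 T=\sqrt{kd}+\frac{k\sqrt d}{\log(2d)} .
\]
\begin{enumerate}
\item[(i)] If $z\ge CT$, then $m_{k,d}(x)=1-(1-dx)^k$. This value is attained exactly when $\bE X_i=xI$ and $X_i$ is almost surely $0$ or a rank-one projection.
\item[(ii)] If $z\le cT$, then $m_{k,d}(x)>1-(1-dx)^k$. If $z\le(k+\sqrt{kd})/5$, then $m_{k,d}(x)=1$.
\item[(iii)] If $C(k+\sqrt{kd})\le z\le ck\sqrt d/\log(2d)$, then
\[
 \frac{c\lambda^2d}{\log(1/\lambda)}\le
 \log\frac{(1-dx)^k}{1-m_{k,d}(x)}\le
 \frac{C\lambda^2d}{\log(1/\lambda)} .
\]
\end{enumerate}
\end{theorem}

We have not optimized the constants, so the gain over the trace argument appears only for large $d$. Part (i) extends to an arbitrary bound on the mean; see Remark~\ref{rem:M}.

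For two summands we can also answer the second question in large dimensions. Put $t_d=d+d/\sqrt{d+1}$.

\begin{theorem}\label{thm:two}
If $d$ is sufficiently large and $0<x\le1/t_d$, then
\begin{equation}\label{eq:two}
 m_{2,d}(x)\le\max\{1-(1-dx)^2,\,(t_dx)^2\}.
\end{equation}
Equality holds whenever the first term attains the maximum. When the second term is strictly larger, as it is at $x=1/t_d$, equality holds if and only if $\bC^d$ contains $d^2$ equiangular lines.
\end{theorem}

Zauner~\cite{Z} conjectured that such lines exist for every $d$. Thus, for each large $d$, the matrix Hoeffding--Shrikhande formula is equivalent to his conjecture in dimension $d$.

The distributions that improve on \eqref{eq:proj} are built from equiangular lines, and we describe them in the next section. The upper bounds in Theorem~\ref{thm:main} rest on a local lemma for matrices. Its inductive scheme comes from the Lov\'asz local lemma~\cite{EL} and from Rosenfeld's counting argument~\cite{R}. It tracks the barrier potential of Batson, Spielman and Srivastava~\cite{BSS} under a determinantal weight, a device suggested by~\cite{MSS} and related work on matrix discrepancy.

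\section{The equiangular lines problem}\label{sec:lines}

We identify a line in $\bC^d$ with the orthogonal projection onto it. Distinct lines $P_1,\dots,P_N$ are \emph{equiangular} if $\tr(P_aP_b)$ is the same for all $a\ne b$. In that case $N\le d^2$, and $N=d^2$ forces
\[
 \tr(P_aP_b)=\frac1{d+1}\quad(a\neq b),\qquad \sum_aP_a=dI;
\]
see Delsarte, Goethals and Seidel~\cite{DGS}. Given $d^2$ such lines, let $X_i$ equal each of the matrices $P_a/(1+1/\sqrt{d+1})$ with probability $t_dx/d^2$, and $0$ otherwise. Its mean is $xI$. Since $\|P_a+P_b\|=1+\sqrt{\tr(P_aP_b)}$, we obtain
\begin{equation}\label{eq:sic}
 m_{2,d}(x)\ge(t_dx)^2,\qquad x\le1/t_d .
\end{equation}

\begin{remark}
If $d-1$ is a prime power, there are $d^2-d+1$ lines whose sum is a multiple of $I$ and for which $\tr(P_aP_b)=(d-1)/d^2$ whenever $a\neq b$; see~\cite{XZG}. The same construction then gives $m_{2,d}(x)=1$ for $z\le\sqrt{d-1}$. For large $d$, Theorem~\ref{thm:two} gives $m_{2,d}(x)=1-(1-dx)^2$ already for $z\ge\sqrt d+\frac12$.
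\end{remark}

It will be convenient to divide the distribution of $X_i$ by $x$. A \emph{$z$-measure} is a Borel measure $\mu$ on positive semidefinite matrices with total mass $d+z$ and $\int X\,d\mu\preceq I$. For any finite measure on these matrices put
\[
 U(\mu)=\mu^{\otimes k}\{(X_1,\dots,X_k):\|X_1+\dots+X_k\|<1\}.
\]
Then
\begin{equation}\label{eq:U}
 \frac{1-m_{k,d}(x)}{(1-dx)^k}=\min_\mu\frac{U(\mu)}{z^k},
\end{equation}
where $\mu$ ranges over $z$-measures. The minimum is attained. Indeed, replacing $X$ by $X/\max\{1,\|X\|\}$ confines $\mu$ to a compact set, and $U$ is weakly lower semicontinuous.

Let $E_1,\dots,E_d$ be the coordinate projections. If $\mu$ is a $z$-measure and $0<a<1$, then
\begin{equation}\label{eq:mono}
 \mu'=a\mu+(1-a)\sum_i\delta_{E_i}\ \text{ is an $az$-measure with }\ U(\mu')=a^kU(\mu).
\end{equation}
So if \eqref{eq:proj} is strict for some $z$, it is strict for all smaller positive $z$. For $d=1$ this observation appears in~\cite{CSW}.

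For general $k$ we use the classical lines obtained from skew conference matrices (see~\cite{DGS,SH}). What matters for us is that their inner products are purely imaginary.

\begin{lemma}\label{lem:frame}
Let $h$ be a power of $2$. There are rank-one projections $P_1,\dots,P_{2h}$ on $\bC^h$ with sum $2I$ such that, for every $j\ge1$, every sum of $j+1$ of them, with repetitions allowed, has norm at least $1+\sqrt{j/(2h)}$.
\end{lemma}

\begin{proof}
Start with the $1\times1$ zero matrix and iterate
\[
 W\longmapsto\begin{pmatrix}W&W+I\\ W-I&-W\end{pmatrix}.
\]
We obtain a real skew-symmetric matrix $W$ of order $2h$ with off-diagonal entries $\pm1$ and $W^2=-(2h-1)I$. The matrix $I+\mathrm iW/\sqrt{2h-1}$ has eigenvalues $0$ and $2$, each $h$ times. Hence it is the Gram matrix of $2h$ unit vectors in $\bC^h$ whose projections $P_a$ sum to $2I$.

Consider $\sum_{a\in A}n_aP_a$, where the $n_a$ are positive integers with sum $j+1$. If $|A|=1$, its norm is $j+1$. Otherwise its norm is the largest eigenvalue of the Gram matrix
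\[
 \operatorname{diag}(n_a)+\frac{\mathrm iK}{\sqrt{2h-1}}\succeq I+\frac{\mathrm iK}{\sqrt{2h-1}},
 \qquad K_{ab}=\sqrt{n_an_b}\,W_{ab}.
\]
The spectrum of $\mathrm iK$ is symmetric about $0$, so its largest eigenvalue is $\|K\|$. This is at least the length of a column of $K$, which is $\sqrt{n_a(j+1-n_a)}\ge\sqrt j$.
\end{proof}

From now on $C_0=10^{16}$ and $L=\log(1/\lambda)$.

\begin{lemma}\label{lem:examples}
Let $k\ge2$. If $z\le(k+\sqrt{kd})/5$, then $m_{k,d}(x)=1$. If
\[
 C_0(k+\sqrt{kd})\le z\le\frac{k\sqrt d}{8\log(2d)},
\]
then some $z$-measure satisfies $U(\mu)\le z^k\exp(-\lambda^2d/(256L))$.
\end{lemma}

\begin{proof}
Let $h$ be the power of $2$ in $(d/2,d]$, and place the projections of Lemma~\ref{lem:frame} on the first $h$ coordinates. Let $j\ge1$ be an integer, put $\gamma=\sqrt{j/(2h)}$, and suppose that $h\gamma\le z$. Give mass $(1+\gamma)/2$ to each $P_a/(1+\gamma)$, mass $1$ to each of $E_{h+1},\dots,E_d$, and mass $z-h\gamma$ to $0$. This defines a $z$-measure, and by Lemma~\ref{lem:frame},
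\begin{equation}\label{eq:example}
 U(\mu)\le\sum_{i=0}^{\min\{j,k\}}\binom ki\big(h(1+\gamma)\big)^i(z-h\gamma)^{k-i}.
\end{equation}

Taking $j=k-1$ gives $U(\mu)=0$ at $z=h\gamma\ge\sqrt{kd/8}$. We also have $U(\mu)=0$ at $z=k-1\ge k/2$, using mass $k$ at $E_1/k$ and mass $1$ at each of $E_2,\dots,E_d$. Since $\max\{k/2,\sqrt{kd/8}\}\ge(k+\sqrt{kd})/5$, the first claim follows from \eqref{eq:mono}.

For the second claim, put $\gamma_0=\lambda/(16L)$. As $\lambda\ge8\log(2d)/\sqrt d$, we have $L\le\frac12\log d$ and $\gamma_0\ge d^{-1/2}$. Thus $j=\lfloor2h\gamma_0^2\rfloor\ge1$ and $\gamma_0/2\le\gamma\le\gamma_0$. Moreover $h\gamma\le d\lambda\le z$. Since $\lambda\le1/C_0$, we have $\log(4/\gamma)\le2L$. Multiplying the $i$th term of \eqref{eq:example} by $(4/\gamma)^{j-i}\ge1$, we get
\[
 U(\mu)\le(4/\gamma)^j(z-h\gamma/2)^k
 \le z^k\exp(4h\gamma^2L-\lambda h\gamma/2)\le z^ke^{-\lambda h\gamma/4}.
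\]
Finally, $h\gamma\ge d\gamma_0/4=d\lambda/(64L)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The upper bounds take two steps. We first prove the local lemma, and then apply it to several restrictions of a given $z$-measure.

For $0\preceq X\prec I$ write $\widehat X=X(I-X)^{-1}$. Note that
\begin{equation}\label{eq:hat}
 (I-X)^{-1}=I+\widehat X,\qquad \widehat X\preceq X/(1-\|X\|).
\end{equation}

\begin{lemma}\label{lem:algebra}
Let $0\preceq S,X\prec I$ and $B=\widehat X^{1/2}\widehat S\widehat X^{1/2}$. Then $S+X\prec I$ if and only if $B\prec I$. In particular, this holds if $\tr(\widehat X\widehat S)<1$. When it holds,
\begin{gather*}
 \det(I-S-X)=\det(I-S)\det(I-X)\det(I-B),\\
 \det(I-B)\,\tr\big(X(I-S-X)^{-1}\big)\le\tr\widehat X+\tr(\widehat X\widehat S).
\end{gather*}
\end{lemma}

\begin{proof}
Let $G=(I-S)^{-1}$. The matrices $Y=X^{1/2}GX^{1/2}$ and $Y'=G^{1/2}XG^{1/2}$ have the same eigenvalues, and
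\begin{align*}
 I-S-X&=G^{-1/2}(I-Y')G^{-1/2},\\
 I-Y&=(I-X)^{1/2}(I-B)(I-X)^{1/2}.
\end{align*}
This gives the equivalence and the determinant identity. It also shows that $\tr(X(I-S-X)^{-1})=\tr(Y(I-Y)^{-1})$. For $0\preceq B\prec I$ we have $\det(I-B)(I-B)^{-1}\preceq I$, and hence $\det(I-B)(I-Y)^{-1}\preceq(I-X)^{-1}$. It remains to note that $\tr(Y(I-X)^{-1})=\tr(\widehat XG)$ and $G=I+\widehat S$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $X_1,\dots,X_n$ be independent random matrices with sum $S$, such that $0\preceq X_i\prec I$, $\bE\widehat X_i\preceq\alpha_iI$ and $\bE\tr\widehat X_i\le\beta_i$. Suppose that $\eta\ge0$ and
\[
 \sum_i\alpha_i\le\frac14,\qquad\sum_i\beta_i\le\frac\eta4,\qquad\max_i\alpha_i\eta\le\frac12 .
\]
Then there is a function $F=F(X_1,\dots,X_n)\in[0,1]$, vanishing unless $S\prec I$, such that
\[
 \bE F\ge\prod_i(1-\alpha_i\eta),\qquad \bE[F\tr\widehat S]\le\eta\,\bE F .
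\]
\end{lemma}

Here and below, a product with a vanishing weight is read as $0$.

\begin{proof}
For $A\subseteq\{1,\dots,n\}$ let $S_A=\sum_{i\in A}X_i$ and
\[
 F_A=\mathbf 1_{\{S_A\prec I\}}\frac{\det(I-S_A)}{\prod_{i\in A}\det(I-X_i)},\qquad Z_A=\bE F_A .
\]
Let $i\in A$ and $A'=A\setminus\{i\}$. Since $1-\tr B\le\det(I-B)\le1$ for $0\preceq B\prec I$, Lemma~\ref{lem:algebra} gives
\begin{gather}
 F_{A'}\big(1-\tr(\widehat X_i\widehat S_{A'})\big)\le F_A\le F_{A'},\label{eq:F1}\\
 F_A\tr\big(X_i(I-S_A)^{-1}\big)\le F_{A'}\big(\tr\widehat X_i+\tr(\widehat X_i\widehat S_{A'})\big).\label{eq:F2}
\end{gather}
In particular, $0\le F_A\le F_\emptyset=1$.

We show by induction on $|A|$ that $\bE[F_A\tr\widehat S_A]\le\eta Z_A$. This is clear for $A=\emptyset$. By independence and the induction hypothesis, $\bE[F_{A'}\tr(\widehat X_i\widehat S_{A'})]\le\alpha_i\eta Z_{A'}$. So \eqref{eq:F1} yields
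\begin{equation}\label{eq:ratio}
 Z_A\ge(1-\alpha_i\eta)Z_{A\setminus\{i\}}\ge\tfrac12Z_{A\setminus\{i\}} .
\end{equation}
Summing \eqref{eq:F2} over $i\in A$ and taking expectations, we obtain
\[
 \bE[F_A\tr\widehat S_A]\le\sum_{i\in A}(\beta_i+\alpha_i\eta)Z_{A\setminus\{i\}}\le\eta Z_A .
\]
This completes the induction. Take $F=F_{\{1,\dots,n\}}$ and iterate \eqref{eq:ratio}.
\end{proof}

Call a $z$-measure \emph{proper} if it gives positive mass to $\{0<\tr X<1\}$. If $\mu$ is not proper, then $\mu\{X\neq0\}\le\int\tr X\,d\mu\le d$, so $U(\mu)\ge\mu\{0\}^k\ge z^k$. Equality requires that $\mu\{0\}=z$, so that almost every nonzero $X$ has trace $1$. It also requires that almost every nonzero $X$ has norm at least $1$, since otherwise the tuples $(X,0,\dots,0)$ contribute. Therefore
\begin{equation}\label{eq:improper}
\parbox{0.82\textwidth}{if $\mu$ is not proper, then $U(\mu)\ge z^k$, with equality exactly when $\mu$ has mass $z$ at $0$ and mass $d$ on rank-one projections.}
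\end{equation}

If $\mu$ is proper, we restrict it to $\{\tr X<1\}$. Since $\int(1-\tr X)\,d\mu\ge z$, multiplying this restriction by a constant in $(0,1]$ gives a measure $\nu\le\mu$ on $\{\tr X<1\}$ with
\begin{equation}\label{eq:nu}
 \int(1-\tr X)\,d\nu=z,\qquad\int X\,d\nu\preceq I,\qquad\nu\{X\ne0\}>0 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $z\ge C_0(k+\sqrt{kd})$, and let $\mu$ be a proper $z$-measure with $U(\mu)\le z^k$. Then for some $y\in(0,d]$,
\[
 U(\mu)\ge z^k(1+\lambda y)\exp(-10^8\lambda^2y/L).
\]
\end{lemma}

\begin{proof}
Take $\nu$ as in \eqref{eq:nu}, so that $U(\nu)\le U(\mu)\le z^k$. Write $u=1-\tr X$ and $\eps=10^{-3}$, and note that $\lambda\le10^{-16}$. Split the matrices into the \emph{light} ones $\cL=\{u\ge\eps\}$ and the \emph{heavy} ones $\cH=\{0<u<\eps\}$, and put
\[
 q=\nu(\cL),\qquad\theta=\int_\cL\tr X\,d\nu,\qquad D=\int_\cH u\,d\nu .
\]
Then $q=z-D+\theta$ and $\nu(\cH)\le2d$.

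A \emph{sample from} a set $\cA$ is a random matrix with distribution $\nu|_\cA/\nu(\cA)$. If $\nu(\cA)=s$ and $u\ge v>0$ on $\cA$, then by \eqref{eq:hat} such a sample can be used in Lemma~\ref{lem:local} with
\begin{equation}\label{eq:ab}
 \alpha=\frac1{vs},\qquad\beta=\frac1{vs}\int_\cA\tr X\,d\nu\le\frac1v .
\end{equation}
We will twice use the identity $\int_0^\infty\min\{a,b/v^2\}\,dv=2\sqrt{ab}$.

\smallskip\noindent\emph{A first bound on $D$.}
Suppose that for some $v\in(0,1]$ the mass $s=\nu\{u\ge v\}$ exceeds both $2z$ and $8k/v^2$. Lemma~\ref{lem:local}, for $k$ samples from $\{u\ge v\}$ and $\eta=4k/v$, then gives $U(\nu)\ge(s/2)^k>z^k$. So there is no such $v$, and
\[
 D\le\int_0^\eps\big(2z+\min\{2d,8k/v^2\}\big)\,dv\le2\eps z+8\sqrt{kd}\le z/4 .
\]
In particular $q\ge3z/4$. The parameters $\alpha_\cL=1/(\eps q)$ and $\beta_\cL=\theta/(\eps q)$ of a light sample thus satisfy
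\begin{equation}\label{eq:light}
 k\alpha_\cL\le1/8,\qquad k\beta_\cL\le2\lambda\theta/\eps .
\end{equation}

\smallskip\noindent\emph{Tuples with no heavy matrix.}
By \eqref{eq:light} and $\theta\le q$, Lemma~\ref{lem:local} applies to $n\le k$ light samples with $\eta=\eps\theta/2$. It gives a weight $F$ with
\begin{equation}\label{eq:lightF}
 q^n\,\bE F\ge(q-\theta/2)^n=(z-D+\theta/2)^n .
\end{equation}
Taking $n=k$ and using $U(\nu)\le z^k$, we see that $\theta\le2D$. As $\nu\{X\ne0\}>0$, it follows that $D>0$.

\smallskip\noindent\emph{Tuples with one heavy matrix.}
Let $S$ and $F$ be the sum and the weight of $n=k-1$ light samples. The matrix $R=\bE[F\widehat S]/\bE F$ is positive semidefinite, and $\tr R\le\eps\theta/2\le D/4$. Put
\[
 \cF=\{X\in\cH:\tr(RX)\le u(X)/2\},\qquad p=\nu(\cF).
\]
We have $\int_{\cH\setminus\cF}u\,d\nu\le2\int\tr(RX)\,d\nu\le2\tr R$, and so
\begin{equation}\label{eq:half}
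 \int_\cF u\,d\nu\ge D/2,\qquad 0<p\le2d .
\end{equation}
For a fixed $X\in\cF$, Lemma~\ref{lem:algebra} and \eqref{eq:hat} give
\[
 \bP(S+X\prec I)\ge\bE\big[F(1-\tr(\widehat X\widehat S))\big]\ge\tfrac12\bE F .
\]
Counting tuples with at most one heavy matrix and using \eqref{eq:lightF}, we get
\begin{equation}\label{eq:one}
 U(\nu)\ge(z-D)^k+\frac{kp}2(z-D)^{k-1}\ge z^ke^{-2\lambda D}\Big(1+\frac{\lambda p}2\Big).
\end{equation}

\smallskip\noindent\emph{Tuples with many heavy matrices.}
For $v>0$ let $s(v)=\nu(\cF\cap\{u\ge v\})$, and put $K=10^5$. We claim that
\begin{equation}\label{eq:claim}
 s(v)\ge100D\quad\text{implies}\quad v^2s(v)\log\big(s(v)/D\big)<K\lambda D .
\end{equation}
Suppose that this fails for some $v$. Write $s=s(v)$ and $\ell=\log(s/D)\ge\log100$. If $6\lambda D<\ell$, then
\[
 e^{2\lambda D}<1+2\lambda De^{\ell/3}\le1+\lambda s/2\le1+\lambda p/2,
\]
and \eqref{eq:one} contradicts $U(\nu)\le z^k$. Hence $6\lambda D\ge\ell$, and the integer $j=\lceil6\lambda D/\ell\rceil$ satisfies
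\[
 j\le12\lambda D/\ell\le\min\{k,\ \eps v^2s/8\}.
\]
Moreover $(vs)^2\ge K\lambda Ds/\ell\ge\lambda D^2$, while $vs\le D$ by the definition of $D$.

Apply Lemma~\ref{lem:local} with $\eta=\eps vs$ to $j$ samples from $\cF\cap\{u\ge v\}$ and $k-j$ light samples. By \eqref{eq:ab} and \eqref{eq:light},
\[
 \sum_i\alpha_i\le\frac j{vs}+\frac18\le\frac14,\qquad
 \sum_i\beta_i\le\frac jv+\frac{4\lambda D}\eps\le\frac\eta8+\frac{4\sqrt\lambda\,vs}\eps\le\frac\eta4 .
\]
Also, $\alpha_i\eta$ equals $\eps$ for a heavy sample and $vs/q\le D/q\le1/3$ for a light one. So the lemma applies. Summing over the positions of the heavy matrices, we obtain
\[
 U(\nu)\ge\binom kj\Big(\frac s2\Big)^j(z-2D)^{k-j}>z^k\Big(\frac{\lambda s}{2j}\Big)^je^{-3\lambda D}.
\]
But $\lambda s/(2j)\ge\ell e^\ell/24\ge e^{\ell/2}$ and $j\ell/2\ge3\lambda D$. Thus $U(\nu)>z^k$, a contradiction which proves \eqref{eq:claim}.

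\smallskip\noindent\emph{The final bound on $D$.}
By \eqref{eq:claim}, for every $v>0$ we have both
\[
 s(v)\le100D+\frac{K\lambda D}{v^2}
 \quad\text{and}\quad
 s(v)\le\frac D{\sqrt\lambda}+\min\Big\{p,\frac{2K\lambda D}{v^2L}\Big\}.
\]
Use the first estimate for $v\ge10K\lambda$ and the second for $v<10K\lambda$. By \eqref{eq:half},
\[
 \frac D2\le\int_0^\eps s(v)\,dv\le\frac D{10}+\frac D{10}+10K\sqrt\lambda\,D+2\sqrt{2K\lambda Dp/L}.
\]
Since $10K\sqrt\lambda\le1/10$, this gives $D\le200K\lambda p/L$. Substituting into \eqref{eq:one} proves the lemma with $y=p/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $C=2C_0$ and $c=1/(45C_0)$.

(i) Since $\log(2d)\le2d^{1/4}$, the assumption implies $z\ge C_0(k+\sqrt{kd})$. It also implies $\lambda\le\lambda_0:=b\log(2d)/\sqrt d$, where $b=10^{-10}$. We claim that
\begin{equation}\label{eq:logs}
 L\log(1+\lambda d)>10^8\lambda^2d .
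\end{equation}
The left side divided by $\lambda^2$ is decreasing in $\lambda\in(0,1)$, so it suffices to check $\lambda=\lambda_0$. There $L\ge\frac14\log(2d)$ and
\[
 \log(1+\lambda_0d)\ge\tfrac b2\log(1+\sqrt d)\ge\tfrac b8\log(2d).
\]
As $b/32>10^8b^2$, the claim follows.

By \eqref{eq:logs}, the concave function $y\mapsto\log(1+\lambda y)-10^8\lambda^2y/L$ is positive on $(0,d]$. So Lemma~\ref{lem:key} shows that every proper $z$-measure has $U(\mu)>z^k$. Now (i) follows from \eqref{eq:U} and \eqref{eq:improper}.

(ii) The second assertion is part of Lemma~\ref{lem:examples}. For the first, let $T_1=k+\sqrt{kd}$ and $T_2=k\sqrt d/\log(2d)$, so that $T\le T_1+T_2$. If $T_2\ge8C_0T_1$, that lemma shows that \eqref{eq:proj} is strict at $z=T_2/8\ge cT$. Otherwise it shows that \eqref{eq:proj} is strict at $z=T_1/5\ge cT$. In both cases we finish by \eqref{eq:mono}.

(iii) The lower bound is given by Lemma~\ref{lem:examples}. The upper bound follows from Lemma~\ref{lem:key} and \eqref{eq:improper}.
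\end{proof}

\begin{remark}\label{rem:M}
The proof of (i) uses $d$ only as a real number at least $1$ such that $\mu$ has mass $d+z$ and $\int\tr X\,d\mu\le d$. Suppose that $\bE X_i\preceq M$ with $M\neq0$, and put $r=\tr M/\|M\|$. Dividing the distribution by $\|M\|$, we obtain
\[
 \bP\big(\|X_1+\dots+X_k\|\ge1\big)\le1-(1-\tr M)^k
\]
whenever $1-\tr M\ge C\|M\|\big(\sqrt{kr}+k\sqrt r/\log(2r)\big)$. The bound is attained by choosing the projections onto an orthonormal eigenbasis of $M$ with probabilities equal to the eigenvalues, and $0$ otherwise.
\end{remark}

\section{Proof of Theorem~\ref{thm:two}}

In this section $k=2$, and asymptotic notation refers to $d\to\infty$. Put
\[
 z_0=\frac d{\sqrt{d+1}},\qquad z_1=z_0+\frac{z_0^2}{2d}.
\]
Then $t_d=d+z_0$ and $(d+z_1)^2-z_1^2=t_d^2$. So the two terms in \eqref{eq:two} agree at $z=z_1$, and the second is strictly larger exactly when $z<z_1$. As in the scalar case~\cite{CSW}, it is enough to understand this crossing point. The central estimate is a weighted form of the polynomial method of~\cite{DGS}, combined with Welch's inequality~\cite{W}.

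\begin{lemma}\label{lem:cross}
Let $d$ be sufficiently large and $z=z_1$. If a proper $z$-measure $\mu$ satisfies $U(\mu)\le z^2$, then $U(\mu)=z^2$ and $\bC^d$ contains $d^2$ equiangular lines.
\end{lemma}

\begin{proof}
Take $\nu$ as in \eqref{eq:nu}. Write $w=\tr X$, $g=1-\|X\|>0$ and $\delta=\int(w-\|X\|)\,d\nu\ge0$, so that $\int g\,d\nu=z+\delta$. Call $X$ and $Y$ \emph{adjacent}, written $X\sim Y$, if $\|X+Y\|\ge1$. By Lemma~\ref{lem:algebra} and \eqref{eq:hat}, adjacent matrices satisfy $\tr(XY)\ge g(X)g(Y)$. Consequently,
\begin{equation}\label{eq:row}
 \int_{Y\sim X}g(Y)\,d\nu(Y)\le\frac{w(X)}{g(X)} .
\end{equation}

This time we put $\eps=d^{-2/5}$, $\cL=\{g\ge\eps\}$, $\cH=\{g<\eps\}$, and
\[
 q=\nu(\cL),\quad\theta=\int_\cL w\,d\nu,\quad\zeta=\int_\cL g\,d\nu,\quad D=\int_\cH g\,d\nu .
\]
Then $\zeta+D=z+\delta$ and $q-\zeta\ge\max\{0,\theta-\delta\}$. Let $U_0$ be the mass of the nonadjacent pairs in $\cH\times\cH$. Let $Q$ be the integral of $\|Y\|$ over the nonadjacent pairs $(X,Y)\in\cL\times\cH$.

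Use $1\ge g(Y)$ on $\cL\times\cL$ and $1=g(Y)+\|Y\|$ on $\cL\times\cH$. By \eqref{eq:row},
\[
 U(\nu)\ge q(\zeta+2D)-2\theta/\eps+2Q+U_0 .
\]
Here $q(\zeta+2D)\ge(z+\delta)^2-D^2+z(\theta-\delta)$ and $2/\eps\le z/2$. Hence
\begin{equation}\label{eq:basic}
 0\ge U(\nu)-z^2\ge z(\delta+\theta/2)+2Q+U_0-D^2 .
\end{equation}
In particular $U_0\le D^2$. Also $D>0$, since otherwise $\theta=0$ and $\nu$ is concentrated at $0$.

\smallskip\noindent\emph{Rough estimates.}
For $\cA\subseteq\cH$, separating adjacent from nonadjacent pairs gives
\begin{equation}\label{eq:subset}
 \Big(\int_\cA g\,d\nu\Big)^2\le\iint_{\cA\times\cA}\tr(XY)\,d\nu\,d\nu+\eps^2U_0\le\int_\cA w\,d\nu+\eps^2D^2 .
\end{equation}
Taking $\cA=\cH$ shows that $D\le(1+o(1))\sqrt d\le2z$. By \eqref{eq:basic}, $\theta\le4D$ and $\delta\le2D$.

Suppose that $\zeta>16$. Let $\cA$ consist of those $Y\in\cH$ for which the integral of $g$ over $\{X\in\cL:X\sim Y\}$ is at most $\zeta/2$. By \eqref{eq:row}, $\frac\zeta2\int_{\cH\setminus\cA}g\,d\nu\le\theta\le4D$. So $\int_\cA g\,d\nu\ge D/2$, and \eqref{eq:subset} gives $\nu(\cA)\ge D^2/5$. Then $2Q\ge\zeta(1-\eps)\nu(\cA)>D^2$, contrary to \eqref{eq:basic}. Therefore
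\begin{equation}\label{eq:rough}
 \zeta\le16,\qquad z-16\le D\le(1+o(1))\sqrt d,\qquad\delta=O(\sqrt d).
\end{equation}

\smallskip\noindent\emph{The polynomial estimate.}
Let $\pi$ be the image of $w\,d\nu|_\cH$ under the map $X\mapsto(P,s)=(X/w,g/w)$. Add to $\pi$ atoms $(P,0)$, with $P$ a rank-one projection, so that $\int P\,d\pi=I$. Then $\pi$ has mass $d$, $\int s\,d\pi=D$, and $0\le s\le2\eps$. Put
\[
 \bar s=D/d,\qquad V=\int(s-\bar s)^2\,d\pi .
\]
For two points $(P,s)$ and $(P',s')$ write $\tau=\tr(PP')\in[0,1]$. The integral of $\tau$ over either point is $1$. Consider
\[
 J=\iint s(1-\tau)(\tau-ss')\,d\pi\,d\pi .
\]
The integrand is negative only at nonadjacent pairs from $\cH$, so $J\ge-8\eps^3U_0$.

To bound $J$ from above, we expand the integrand. We have $\iint s\tau=D$ and $\iint s^2s'=D(D^2/d+V)$. Since $s^2s'\le(2s^3+s'^3)/3$,
\[
 \iint s^2s'\tau\le\int s^3=d\bar s^3+\int(s+2\bar s)(s-\bar s)^2\le\frac{D^3}{d^2}+V .
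\]
For the remaining term, let $A=\int\sqrt s\,P\otimes P\,d\pi$, and let $\Pi$ be the projection onto the symmetric tensors, which has rank $d(d+1)/2$. By symmetry and the Cauchy--Schwarz inequality,
\[
 \iint s\tau^2\ge\iint\sqrt{ss'}\,\tau^2=\tr A^2\ge\frac{2(\tr A\Pi)^2}{d(d+1)} .
\]
Now $\tr((P\otimes P)\Pi)=(1+\tr P^2)/2\ge\|P\|$ and $\int(1-\|P\|)\,d\pi\le\delta$. Using $\sqrt{1+y}\ge1+y/2-y^2/2$ with $y=s/\bar s-1$, we find
\[
 \tr A\Pi\ge\int\sqrt s\,d\pi-\delta\ge d\sqrt{\bar s}-\tfrac12V\bar s^{-3/2}-\delta .
\]
Apply $a^2\ge2ab-b^2$ with $a=\tr A\Pi$ and $b=d\sqrt{\bar s}$. Since $\bar s=(1+o(1))d^{-1/2}$, we get
\[
 \iint s\tau^2\ge\frac{2D}{d+1}-\frac{2V}{(d+1)\bar s}-\frac{4\sqrt{\bar s}\,\delta}{d+1}\ge\frac{2D}{d+1}-V-\frac\delta d .
\]
Collecting the four terms gives
\begin{equation}\label{eq:J}
 -8\eps^3U_0\le J\le\omega(z_0-D)-(D-2)V+\delta/d,
\end{equation}
where $\omega=(d-1)D(z_0+D)/d^2=2+o(1)$. By \eqref{eq:rough} and $U_0\le D^2$, it follows that $V=O(d^{-1/2})$.

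\smallskip\noindent\emph{A lower bound on $Q$.}
Let $\kappa=\pi\{s<\bar s/2\}$; this includes the added atoms. By Chebyshev's inequality $\kappa\le5dV$, so $\kappa+\delta\le d/2$. Fix $X\in\cL$. By \eqref{eq:row}, its neighbours in $\cH$ with $s\ge\bar s/2$ have $\pi$-mass at most $2w(X)/(\eps\bar s)\le3d^{9/10}w(X)$. So the integral of $\|Y\|$ over its non-neighbours in $\cH$ is at least $d-\kappa-\delta-3d^{9/10}w(X)$. Integrating over $X$, and using $\theta\le(q-\zeta)+\delta$ and $\zeta\le16$, we obtain
\[
 Q\ge q(d-\kappa-\delta)-3d^{9/10}\theta\ge\zeta d-80dV-4d^{9/10}\delta .
\]

\smallskip\noindent\emph{Conclusion.}
Since $\zeta=z_1+\delta-D$, we have $2\zeta d=z_0^2+2d(z_0-D)+2d\delta$. So \eqref{eq:basic} yields
\begin{equation}\label{eq:last}
 0\ge U(\nu)-z^2\ge(2d+z_0+D)(z_0-D)+d\delta-160dV+U_0 .
\end{equation}
Put $\rho=(2d+z_0+D)/\omega=(1+o(1))d$. By \eqref{eq:J}, the right side of \eqref{eq:last} is at least
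\[
 \big(\rho(D-2)-160d\big)V+(d-\rho/d)\,\delta+(1-8\rho\eps^3)\,U_0 .
\]
All three coefficients are positive for large $d$. Hence $V=\delta=U_0=0$ and $U(\nu)=z^2$, so $U(\mu)=z^2$ as well. Comparing \eqref{eq:J} with \eqref{eq:last} now gives $D=z_0$ and $J=0$.

Thus, $\pi$-almost everywhere, $s=1/\sqrt{d+1}$ and $P$ has rank one. Since $U_0=0$, the integrand of $J$ is nonnegative almost everywhere. By continuity, $\tau\in\{1/(d+1),1\}$ for any two points in the support of $\pi$. The support is therefore a finite family of equiangular lines. If one of them has mass $a$, then $a+(d-a)/(d+1)=1$, so $a=1/d$. As $\pi$ has mass $d$, there are $d^2$ lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:cross} and \eqref{eq:improper}, every $z_1$-measure satisfies $U(\mu)\ge z_1^2$. By \eqref{eq:mono}, equality holds in \eqref{eq:proj} for all $z\ge z_1$.

Now let $z_0\le z<z_1$, and let $\mu$ attain the minimum in \eqref{eq:U}. Its adjacent pairs have mass $m_{2,d}(x)/x^2$. For the $z_1$-measure $\mu'=\mu+(z_1-z)\delta_0$, the adjacent pairs have mass $(d+z_1)^2-U(\mu')\le t_d^2$. Since $\mu\le\mu'$, this proves \eqref{eq:two}.

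Suppose that equality holds. Then $U(\mu')=z_1^2$. Moreover $\mu\{\|X\|\ge1\}=0$, because adding mass at $0$ did not increase the mass of adjacent pairs. By \eqref{eq:improper} the measure $\mu'$ is proper, so Lemma~\ref{lem:cross} provides $d^2$ equiangular lines. The converse is \eqref{eq:sic}.
\end{proof}

\end{document}
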